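# Maximizing Conditional Likelihood is NP-hard Already for Naïve Bayes

Claude

*Autonomous unpublished manuscript*

This note gives a simpler proof of the hardness theorem of Greiner, Su, Shen and Zhou (GSSZ05; GSSZ, Theorem 2). Their reduction builds a belief net that evaluates a Boolean formula. We show that the net only has to store one truth assignment, which a naïve Bayes net can do. Section A proves the theorem in this way (Theorem 1), and then extends it to strictly positive and approximately optimal parameters (Proposition 2). Section B compares the argument with earlier work and identifies what it borrows (Table II).

## A. Proofs

A labeled instance $\langle \mathbf e, a\rangle$ consists of an assignment $\mathbf e$ to some (possibly empty) set of attributes, and a value $a$ of the class variable $A$. We write $+a$ for $A=1$ and $-a$ for $A=0$. Given a belief net structure and a sample $S$ of such instances, the *empirical conditional likelihood* of the CPtable entries $\Theta$ is

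$$\mathrm{CL}(\Theta)\;=\;\prod_{\langle \mathbf e,a\rangle\in S}P_\Theta(a\mid \mathbf e).$$

It has the same maximizers as its logarithmic form $\widehat{\mathrm{LCL}}(\Theta)=\frac1{|S|}\ln \mathrm{CL}(\Theta)$. We drop the subscript $\Theta$ below. The only outside result we use is that 3SAT, with three distinct variables in each clause, is *NP*-complete (GJ79).

**Theorem 1** Given a belief net structure and an incomplete sample, computing CPtable entries that maximize the empirical conditional likelihood is *NP*-hard. This holds even when the structure is naïve Bayes and all variables are binary.

**Proof:** Let $\varphi=C_1\wedge\dots\wedge C_K$ be a 3SAT formula over $X_1,\dots,X_n$. Take the naïve Bayes structure of Figure 1.

```
            A
         ↙  ↓  ↘
       X₁   X₂ ⋯ Xₙ
```

*Figure 1.* The structure, which depends only on $n$

Let $\mathbf e_j$ be the unique assignment to the three variables of $C_j$ that makes $C_j$ false. Thus a full assignment satisfies $\varphi$ exactly when it extends none of the $\mathbf e_j$. As in (GSSZ), the sample contains $\langle\mathbf e_j,-a\rangle$ for each $j$, along with $\langle\emptyset,+a\rangle$. We add one further instance, $\langle\emptyset,-a\rangle$; see Table I.

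*Table I.* The sample for $(x_1\vee x_2\vee\neg x_3)\wedge(\neg x_2\vee x_3\vee\neg x_4)$, where "?" marks a missing value

| $X_1$ | $X_2$ | $X_3$ | $X_4$ | $A$ |
|:-:|:-:|:-:|:-:|:-:|
| 0 | 0 | 1 | ? | 0 |
| ? | 1 | 0 | 1 | 0 |
| ? | ? | ? | ? | 1 |
| ? | ? | ? | ? | 0 |

Since $p(1-p)\le\frac14$, every $\Theta$ satisfies

$$\mathrm{CL}(\Theta)\;=\;P(+a)\,P(-a)\prod_{j=1}^{K}P(-a\mid\mathbf e_j)\;\le\;\tfrac14, \tag{1}$$

with equality exactly when $P(+a)=\frac12$ and $P(-a\mid \mathbf e_j)=1$ for all $j$. We claim that

> some $\Theta$ has $\mathrm{CL}(\Theta)=\frac14$ *iff* $\varphi$ is satisfiable.

$\Leftarrow$**:** Given a satisfying assignment $\mathbf s=\langle s_1,\dots,s_n\rangle$, use these entries:

| $P(+a)$ | $P(X_i=s_i\mid +a)$ | $P(X_i=s_i\mid -a)$ |
|:-:|:-:|:-:|
| $1/2$ | $1$ | $1/2$ |

Each $\mathbf e_j$ disagrees with $\mathbf s$ somewhere, so $P(+a,\mathbf e_j)=0$, whereas $P(-a,\mathbf e_j)=\frac1{16}$. Hence $P(-a\mid\mathbf e_j)=1$, and (1) is an equality.

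$\Rightarrow$**:** Suppose (1) is an equality. For each $i$, choose a value $s_i$ with $P(X_i=s_i\mid +a)>0$. If $\mathbf s$ extended some $\mathbf e_j$, we would have

$$P(+a,\mathbf e_j)\;=\;\tfrac12\prod_{X_i\text{ in }C_j}P(X_i=s_i\mid +a)\;>\;0,$$

contradicting $P(-a\mid\mathbf e_j)=1$. So $\mathbf s$ satisfies $\varphi$.

Therefore, when $\varphi$ is satisfiable, the maximum is $\frac14$ and every maximizer yields a satisfying assignment. We can decide 3SAT by calling the optimizer once, reading $\mathbf s$ from its CPtables, and testing whether $\mathbf s$ satisfies $\varphi$. ∎

The reduction asks nothing of the optimizer when $\varphi$ is unsatisfiable, not even that a maximum exist. No $\mathbf s$ can then pass the test, and we also reject if no CPtables are returned within the optimizer's time bound. Nor does it matter how one treats conditioning on evidence of probability 0. One may forbid such $\Theta$, or give those conditionals any values in $[0,1]$. Either way (1) holds, and both directions evaluate $P(-a\mid\mathbf e_j)$ only when $P(\mathbf e_j)>0$.

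The optimal CPtables above contain zeros, which the softmax parameters of (GSSZ05) cannot represent. The next result, which is not needed for Theorem 1, shows that the same reduction covers that setting.

**Proposition 2** For binary naïve Bayes structures with strictly positive CPtable entries, it is *NP*-hard to find a $\Theta$ whose conditional likelihood on a given incomplete sample is at least $\frac34$ of the supremum.

**Proof:** Use the same structure and sample, and suppose $\varphi$ is satisfiable. In the $\Leftarrow$ table, replace the entry $1$ by $1-\gamma$, where $\gamma=1/(40K)$. All entries are now positive, $P(\mathbf e_j\mid +a)\le\gamma$, and $P(\mathbf e_j\mid -a)=\frac18$. Hence $P(-a\mid\mathbf e_j)\ge 1/(1+8\gamma)\ge1-8\gamma$, and the supremum is at least

$$\tfrac14(1-8\gamma)^K\;\ge\;\tfrac14(1-8K\gamma)\;=\;\tfrac15 .$$

So any acceptable output $\Theta$ has $\mathrm{CL}(\Theta)\ge\frac3{20}$.

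Given such a $\Theta$, choose each $s_i$ so that $P(X_i=s_i\mid +a)\ge P(X_i=s_i\mid -a)$. This is possible because both rows of $X_i$'s CPtable sum to 1. Suppose $\mathbf s$ extends some $\mathbf e_j$. Multiplying three of these inequalities gives $P(\mathbf e_j\mid +a)\ge P(\mathbf e_j\mid -a)$. Writing $q=P(-a)$, Bayes' rule then gives $P(-a\mid \mathbf e_j)\le q$, and so

$$\mathrm{CL}(\Theta)\;\le\;(1-q)\,q^2\;\le\;\tfrac4{27}\;<\;\tfrac3{20},$$

a contradiction. Thus $\mathbf s$ satisfies $\varphi$, and we can decide 3SAT as before. ∎

## B. This Reduction vs Earlier Work

The closest earlier argument, and the simplest we know of, is the proof in (GSSZ). It adapts Cooper's network (Coo90), adding a node for each clause and a chain of conjunction nodes, and then fills their CPtables so that $A$ computes $\varphi$. Two of our ingredients come from that proof. One is the sample, apart from its last instance. The other is the idea behind $\Rightarrow$, that the clause instances confine the probability of $+a$ to satisfying assignments.

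Our first change is to remove the circuit. The sample already describes every clause, so the structure does not have to describe them again. This eliminates all of the auxiliary nodes and their CPtables, as Table II shows.

*Table II.* The two reductions, for $n$ variables and $K\ge2$ clauses

| | (GSSZ) | Theorem 1 |
|---|:-:|:-:|
| Nodes (all binary) | $n+2K-1$ | $n+1$ |
| Auxiliary hidden nodes | $2K-2$ | $0$ |
| Arcs | $5K-2$ | $n$ |
| Most parents of any node | $3$ | $1$ |
| Structure depends on the clauses | yes | no |
| Instances | $K+1$ | $K+2$ |
| Conditions on events of probability 0 | yes | no |

Our second change is the instance $\langle\emptyset,-a\rangle$. Without it, a perfect score requires both $P(+a)=1$ and $P(-a\mid\mathbf e_j)=1$, and these are incompatible whenever $P(\mathbf e_j)>0$. The earlier proof therefore needs a convention, or a limiting argument, to interpret its conditionals. With the extra instance, the optimum for a satisfiable formula is attained by entries in $\{0,\frac12,1\}$, and every conditional in the score is defined.

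Related hardness results concern other ways of fitting a given structure. Valtorta and Loveland (VL92) show that choosing parameters to agree with a set of test cases can be intractable even for trees. Greiner, Grove and Schuurmans (GGS97, Theorem 6) show that it is hard to approximately minimize the squared error on queries labeled with probabilities. We are not aware of an earlier proof that maximizing conditional likelihood is hard for naïve Bayes.

With *complete* data, that task is equivalent to logistic regression, whose log-likelihood is concave; see (RWG+05). Theorem 1 shows that missing attribute values are enough to make it *NP*-hard, even on a structure where inference takes linear time.

## References

(Coo90) G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42(2–3):393–405, 1990.

(GJ79) M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

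(GGS97) R. Greiner, A. J. Grove, and D. Schuurmans. Learning Bayesian nets that perform well. In *Uncertainty in Artificial Intelligence*, 1997. arXiv:1302.1542.

(GSSZ05) R. Greiner, X. Su, B. Shen, and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59(3):297–322, 2005.

(GSSZ) R. Greiner, X. Su, B. Shen, and W. Zhou. Appendix to "Structural Extension to Logistic Regression". Report accompanying (GSSZ05).

(RWG+05) T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59(3), 2005.

(VL92) M. Valtorta and D. W. Loveland. On the complexity of belief network synthesis and refinement. *International Journal of Approximate Reasoning*, 7, 1992.
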